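# Order-Sharp Bounds between the Rescaled Calmness Modulus and the Best One-Step Newton Constant in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider primal-dual pairs of linear programs in $n$ variables with strictly feasible points. Argáez, Cánovas and Parra bounded the error of a path-following scheme through the calmness modulus of the linearized optimality system. We determine how accurately this modulus describes a Newton step. Let $\kappa_*$ be its infimum over all rescalings of the data. Let $\Gamma$ be the best constant in the local quadratic estimate of the duality gap after one Newton step, when the step may aim at any nonnegative target. If the primal-dual solution is unique, then $\kappa_*^2/29\le\Gamma\le\kappa_*^2/4$. At the analytic center of a solution set of dimension at most $d$, the worst ratio $\kappa_*^2/\Gamma$ has order $\log(2+d)$. At arbitrary solutions, both this ratio and its inverse have worst-case order $\sqrt n$, even when the solution set is a segment.

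**Keywords** Calmness · Linear programming · Primal-dual Newton step · Lower bounds · Grothendieck's inequality

**Mathematics Subject Classification (2020)** 90C31 · 90C51 · 49J53 · 90C05 · 46B07

## 1 Introduction and Overview

Our setting is the pair of linear programming (LP) problems

$$
(P)\ \ \min\{c'x: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b'y: A'y+z=c,\ z\ge0\},\tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and the prime denotes transposition. Let $\mathcal W$ be the set of feasible triples $w=(x,y,z)$, let $\mathcal W^\circ$ be the subset where $x,z>0$, and let $\Lambda=S(P)\times S(D)$ be the set of optimal triples. Throughout the paper we assume that $A$ has rank $m$ and $\mathcal W^\circ\neq\emptyset$. To discard trivial cases, we also assume that neither objective function is constant on its feasible set. We write

$$
g(w):=x'z,\qquad \nu(w):=\max_{i}x_iz_i,\qquad X:=\operatorname{diag}(x),\qquad Z:=\operatorname{diag}(z),
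$$

and $e$ stands for a vector of ones.

Given $\bar w\in\Lambda$, Argáez, Cánovas and Parra [2, Section 4] introduced the mapping

$$
\mathcal N(\eta):=\{w\in\mathcal W:\ \bar Zx+\bar Xz=\eta\},\qquad \eta\in\mathbb R^n,
$$

which satisfies $\mathcal N(0)=\Lambda$. With the supremum norm for $\eta$ and the Euclidean norm for $w$, its *calmness modulus* at $(0,\bar w)$ is

$$
\kappa:=\limsup_{w\to\bar w,\ w\in\mathcal W}\frac{\operatorname{dist}(w,\Lambda)}{\|\bar Zx+\bar Xz\|_\infty}\qquad(0/0:=0).\tag{2}
$$

They computed $\kappa$ from the nominal data and used it to bound the error of a path-following scheme [2, Theorem 4]. When $\Lambda=\{\bar w\}$, they showed that convergent sequences generated with the barrier parameter $\mu=n^{-1/2}\nu(w)^2$ converge superlinearly [2, Corollary 3]. These are upper estimates. We ask for their converse: on a given problem, can a well-chosen Newton step do much better than calmness predicts?

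To make the question precise, let $w\in\mathcal W^\circ$. The Newton step towards a *target* $t\in\mathbb R^n_+$ (see [13]) leads to the unique solution $w^+$ of

$$
Zx^++Xz^+=Xz+t,\qquad Ax^+=b,\qquad A'y^++z^+=c.\tag{3}
$$

We call $t$ *admissible* if $w^+\in\mathcal W$. The scheme of [2] uses $t=\mu e$. Damped steps are also covered, because a step of length $\alpha\in[0,1]$ towards $t$ is the full step towards $(1-\alpha)Xz+\alpha t$. Since $(x^+-x)'(z^+-z)=0$, the new duality gap is $g(w^+)=e't$. We define the *best Newton constant* at $\bar w$ by

$$
\Gamma:=\limsup_{w\to\bar w,\ w\in\mathcal W^\circ}\frac{\inf\{g(w^+):\ t\in\mathbb R^n_+\text{ is admissible at }w\}}{\nu(w)^2}.\tag{4}
$$

Thus no rule for choosing barrier parameters, weights or step lengths in $[0,1]$ guarantees $g(w^+)\le\gamma\,\nu(w)^2$ around $\bar w$ with $\gamma<\Gamma$. For comparison, the rule of [2, Corollary 3] prescribes $g(w^+)=\sqrt n\,\nu(w)^2$.

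The constant $\Gamma$ does not depend on the units of measurement, whereas $\kappa$ does. By a *rescaling* we mean the passage to the data $(RA\Delta^{-1},Rb,\Delta^{-1}c)$, where $R$ is nonsingular and $\Delta$ is diagonal with positive diagonal entries. It sends $w$ to $(\Delta x,(R')^{-1}y,\Delta^{-1}z)$ and preserves the products $x_iz_i$ and the steps (3). The relevant quantity is therefore

$$
\kappa_*:=\text{the infimum of }\kappa\text{ over all rescalings}.
$$

Our main results, Theorems 2, 3 and 4, give the largest possible ratios between $\kappa_*^2$ and $\Gamma$ up to absolute constants. The two quantities vanish simultaneously, and the ratios refer to the remaining cases.

| Solution $\bar w$ | Largest $\kappa_*^2/\Gamma$ | Largest $\Gamma/\kappa_*^2$ |
|---|---|---|
| unique | between $4$ and $29$ | $1/4$ |
| analytic center of $\Lambda$, with $\dim\Lambda\le d$ | $\Theta(\log(2+d))$ | $\Theta(\sqrt n)$ for each $d\ge1$ |
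| arbitrary | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |

The entries containing $n$ refer to problems with at most $n$ variables. In the other entries $n$ is unrestricted. In particular, under the uniqueness hypothesis of [2, Corollary 3], rescaled calmness gives the best Newton constant of *every* problem up to a universal factor.

Let us place these results in the literature. Point-based formulae for calmness moduli of linear systems appear in [6], and they were applied to the central path in [5]. Later work relates them to Hoffman constants [4] and treats convex systems [3]. Quadratic convergence of the duality gap is classical, both under nondegeneracy [24] and without it [17, 23]. Our subject is the best constant for each individual problem. Invariant constants for Newton's method go back to [8], and a worst-case analysis over the class of self-concordant functions is given in [12]. Optimizing a condition number over diagonal rescalings is an idea used in [7, 19], for a different condition number and for iteration counts. We are not aware of earlier lower bounds on (4) in terms of calmness.

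Section 2 expresses $\kappa_*$ through the nominal data. Section 3 proves the inequalities, and Section 4 constructs the extremal examples. Section 5 applies the results to the scheme of [2].

## 2 Preliminaries and First Results

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|M\|_{\rm tr}$ is the sum of the singular values of a matrix $M$. We put $[\alpha]_+:=\max\{\alpha,0\}$ and denote the unit vectors by $e_i$. Inequalities between vectors and absolute values of vectors are coordinatewise. We need three classical results.

**Theorem 1**

(i) (Grothendieck's inequality with Krivine's bound; see [21].) *If $|p'Mq|\le\|p\|_\infty\|q\|_\infty$ for all $p,q$, then $\sum_{i,j}M_{ij}\langle\xi_i,\zeta_j\rangle\le1.79$ for all $\xi_i,\zeta_j$ in the unit ball of a real Hilbert space.*

(ii) (John [14].) *A convex body $K=-K\subset\mathbb R^k$ is contained in a unique ellipsoid $\mathcal E$ of least volume, and $\mathcal E\subset\sqrt k\,K$.*

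(iii) (Auerbach; see [16].) *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

### 2.1 The Coupling between Primal and Dual Errors

The following facts can be found in [22]. The set $\Lambda$ is a nonempty polytope. There is a partition $\{B,N\}$ of the indices such that

$$
\Lambda=\{w\in\mathcal W:x_N=0,\ z_B=0\}
$$

and some element of $\Lambda$ has $x_B,z_N>0$. Under our assumptions both $B$ and $N$ are nonempty. The *analytic center* $\hat w$ maximizes $\sum_B\ln x_i+\sum_N\ln z_j$ over $\Lambda$, and it is the limit of the central path.

Put

$$
L:=\ker A,\qquad F:=\{v_B:v\in L^\perp\}\subset\mathbb R^B,\qquad E:=\{u_N:u\in L\}\subset\mathbb R^N.
$$

Then $z_B\in F$ and $x_N\in E$ for all $w\in\mathcal W$. A vector $u$ with $u_N=0$ belongs to $L$ exactly when $u_B\in F^\perp$. Hence

$$
d_1:=\dim S(P)=\dim F^\perp,\qquad d_2:=\dim S(D)=\dim E^\perp .
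$$

We define a bilinear form $\beta$ on $F\times E$ by

$$
\beta(v_B,u_N):=u_B'v_B=-u_N'v_N,\qquad u\in L,\ v\in L^\perp.\tag{5}
$$

It is well defined, because the first expression does not involve $v_N$ and the second does not involve $u_B$. Interchanging $(x,B,L,F)$ with $(z,N,L^\perp,E)$ only transposes $\beta$ and changes its sign. The words "by symmetry" refer to this interchange.

Fix $\bar w\in\Lambda$ and set

$$
\begin{aligned}
U&:=\{u\in L:\ u_i\ge0\text{ if }\bar x_i=0;\ \ \bar Zu\le e\},&\qquad U_0&:=\{u\in U:u_N=0\},\\
V&:=\{v\in L^\perp:\ v_i\ge0\text{ if }\bar z_i=0;\ \ \bar Xv\le e\},& V_0&:=\{v\in V:v_B=0\}.
\end{aligned}
$$

The sets $U_0$ and $V_0$ are cones. We also define

$$
\mathcal P:=\{v_B:v\in V\},\qquad\mathcal Q:=\{u_N:u\in U\},\qquad \tau:=\sup_{p\in\mathcal P,\ q\in\mathcal Q}|\beta(p,q)|.
$$

The number $\tau$ is invariant under rescaling. It will be the link between $\kappa_*$ and $\Gamma$.

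**Lemma 1** *There is $C>0$ such that every nonnegative $p\in F$ has the following properties:*

(i) $\|p\|\le C\,\bar x_B'p$;

(ii) *$p=v_B$ for some $v\in L^\perp$ such that $\|v\|\le C\|p\|$ and $v_i\ge0$ whenever $\bar z_i=0$.*

*Consequently, $\mathcal P=\{p\in F:\ p\ge0,\ \bar x_ip_i\le1\text{ for }i\in B\}$, and this set is compact. The symmetric statements hold for $E$ and $\mathcal Q$.*

*Proof* Since $\bar x_B-\hat x_B\in F^\perp$, we have $\bar x_B'p=\hat x_B'p$. As $\hat x_B>0$, (i) follows.

For (ii), lift $p$ by a fixed linear right inverse of the map $L^\perp\ni v\mapsto v_B\in F$. Then add $C'\|p\|(\hat z-\bar z)$ for a sufficiently large constant $C'$. This works because $\hat z-\bar z$ belongs to $L^\perp$, vanishes on $B$, and is positive at every $j\in N$ with $\bar z_j=0$. □

From $(x-\bar x)'(z-\bar z)=0$ and Lemma 1(i) we obtain

$$
g(w)=\bar x_B'z_B+\bar z_N'x_N,\qquad \|z_B\|+\|x_N\|\le C\,g(w),\qquad w\in\mathcal W.\tag{6}
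$$

Write $\bar\nu(w):=\|\bar Zx+\bar Xz\|_\infty$. The symbols $o(\cdot)$ and $O(\cdot)$ will refer to $w\to\bar w$ within $\mathcal W^\circ$, for a fixed problem. We have

$$
(x-\bar x,\,z-\bar z)\in\bar\nu(w)\,(U\times V),\qquad\bar\nu(w)=(1+o(1))\,\nu(w).\tag{7}
$$

The inclusion follows from the definitions. For the equality, observe that

$$
x_iz_i-(\bar z_ix_i+\bar x_iz_i)=(x_i-\bar x_i)(z_i-\bar z_i).
$$

By (6), one factor on the right is $O(\nu(w))$, and the other tends to zero. The inclusion in (7) also shows that $\mathcal P$ and $\mathcal Q$ contain positive vectors.

### 2.2 A Point-Based Expression for the Rescaled Modulus

**Lemma 2** *With $\Delta$ ranging over the positive diagonal matrices,*

$$
\kappa_*^2=\inf_\Delta\Big\{\sup_{u\in U}\operatorname{dist}(\Delta u,\Delta U_0)^2+\sup_{v\in V}\operatorname{dist}(\Delta^{-1}v,\Delta^{-1}V_0)^2\Big\}.\tag{8}
$$

*Proof* Near $\bar w$, the polyhedra $\mathcal W$ and $\Lambda$ coincide with translates of their tangent cones. A direction tangent to $\mathcal W$ is determined by its $x$-component $u$ and its $z$-component $v$, its $y$-component being $-(AA')^{-1}Av$.

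By homogeneity, (2) is the supremum of the distance to the tangent cone of $\Lambda$, taken over the directions tangent to $\mathcal W$ with $\|\bar Zu+\bar Xv\|_\infty\le1$. Since $\bar x$ and $\bar z$ have disjoint supports, these directions correspond to $U\times V$. The directions tangent to $\Lambda$ correspond to $U_0\times V_0$.

Apply this description after a rescaling $(R,\Delta)$. If the $y$-component is omitted from the norm, the squared modulus becomes the expression in braces. This omission cannot increase distances. For $R=rI$ and fixed $\Delta$, it changes them by a factor which tends uniformly to one as $r\to\infty$. □

Let $B_0:=\{i\in B:\bar x_i=0\}$. We regard $\mathbb R_+^{B_0}$ as the cone of nonnegative vectors in $\mathbb R^B$ supported on $B_0$.

**Lemma 3**

(i) *Let $p^1,\dots,p^r\in\mathcal P$, $q^1,\dots,q^s\in\mathcal Q$ and $M:=(\beta(p^k,q^l))_{k,l}$. Then*

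$$
\kappa_*^2\ge\frac{4\|M\|_{\rm tr}}{\sqrt{rs}}.
$$

*In particular, $\kappa_*^2\ge4\tau$.*

(ii) *Let $\lambda>0$. Suppose that a positive diagonal matrix $W_B$ satisfies*

$$
\|W_Bp\|\le1\quad(p\in\mathcal P),\qquad h'u_B\le\lambda\|W_Bh\|\quad(u\in U,\ h\in F-\mathbb R_+^{B_0}),\tag{9}
$$

*and that a positive diagonal matrix $W_N$ satisfies the symmetric conditions. Then $\kappa_*^2\le4\lambda$.*

*Proof* (i) Fix $\Delta$, and let $a_1^2,a_2^2$ be the two suprema in (8). By subtracting nearest points of $U_0$ and $V_0$, we find $u^l\in L$ and $v^k\in L^\perp$ such that

$$
u^l_N=q^l,\qquad v^k_B=p^k,\qquad\|\Delta u^l\|\le a_1,\qquad\|\Delta^{-1}v^k\|\le a_2.
$$

Let $J$ be the diagonal matrix with entries $1$ on $B$ and $-1$ on $N$. By (5), $2M_{kl}=(\Delta^{-1}v^k)'J\Delta u^l$. The trace norm of a product is at most the product of the Frobenius norms of its factors. Hence

$$
2\|M\|_{\rm tr}\le\sqrt{rs}\,a_1a_2\le\tfrac12\sqrt{rs}\,(a_1^2+a_2^2).
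$$

Now take the infimum over $\Delta$.

(ii) Choose $\Delta_B:=\lambda^{-1/2}W_B^{-1}$ and $\Delta_N:=\lambda^{1/2}W_N$. The cone

$$
K:=\{u_B:u\in U_0\}=\{k\in F^\perp:k_{B_0}\ge0\}
$$

has negative polar $F-\mathbb R_+^{B_0}$. Thus, for $u\in U$,

$$
\operatorname{dist}(\Delta_Bu_B,\Delta_BK)=\max\{h'u_B:\ h\in F-\mathbb R_+^{B_0},\ \|\Delta_B^{-1}h\|\le1\}\le\sqrt\lambda .
$$

Moreover $\|\Delta_Nu_N\|\le\sqrt\lambda$, because $u_N\in\mathcal Q$. The first supremum in (8) is therefore at most $2\lambda$. By symmetry, so is the second. □

## 3 Calmness Modulus versus the Best Newton Constant

By (3), a point $w^+\in\mathcal W$ is reached from $w\in\mathcal W^\circ$ through a nonnegative target if and only if

$$
t_i=z_i(x_i^+-x_i)+x_iz_i^+\ge0\quad\text{for all }i.\tag{10}
$$

We work directly with these inequalities, so the Newton matrix may be singular at $\bar w$.

### 3.1 Bounds at an Arbitrary Solution

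**Proposition 1** *For every $\bar w\in\Lambda$ we have $\Gamma\ge\tau$.*

*Proof* Let $t\ge0$ be admissible at $w$. Summing the $t_i$ over $B$ and over $N$ gives

$$
\begin{aligned}
g(w^+)&\ge\sum_{i\in B}t_i\ge z_B'(x^+-x)_B=\beta(z_B,x_N^+)-\beta(z_B,x_N),\\
g(w^+)&\ge\sum_{j\in N}t_j\ge x_N'(z^+-z)_N=\beta(z_B,x_N)-\beta(z_B^+,x_N).
\end{aligned}
$$

Apply (6) to both $w$ and $w^+$. For a constant $C'$ independent of $w$ and $t$, we get

$$
|\beta(z_B,x_N)|\le\big(1+C'g(w)\big)\,g(w^+).\tag{11}
$$

Take $(u,v)\in U\times V$ such that $u_i>0$ whenever $\bar x_i=0$, and $v_i>0$ whenever $\bar z_i=0$. Such pairs exist by (7), and they are dense in $U\times V$ by convexity. For small $\varepsilon>0$, the vectors $x=\bar x+\varepsilon u$ and $z=\bar z+\varepsilon v$ define a point $w_\varepsilon\in\mathcal W^\circ$ with $\bar\nu(w_\varepsilon)\le\varepsilon$. Now (7) and (11) give $\Gamma\ge|\beta(v_B,u_N)|$, and the result follows by density. □

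All our upper bounds on $\Gamma$ come from the following construction.

**Lemma 4** *Let $\gamma\ge0$. Suppose that for every $w\in\mathcal W^\circ$ near $\bar w$ there are $\tilde w\in\Lambda$ and nonnegative $f\in F$, $h\in E$ such that*

$$
\begin{aligned}
\tilde x_i&\ge x_i/2,&\quad x_if_i&\ge z_i(x_i-\tilde x_i)&&(i\in B),\\
\tilde z_j&\ge z_j/2,& z_jh_j&\ge x_j(z_j-\tilde z_j)&&(j\in N),
\end{aligned}\tag{12}
$$

*and $\bar x_B'f+\bar z_N'h\le(\gamma+o(1))\,\nu(w)^2$. Then $\Gamma\le\gamma$.*

*Proof* Write $\nu:=\nu(w)$ and $\varepsilon:=\nu^{3/2}$. By Lemma 1(i) and (6), the nonnegative vectors $f+\varepsilon z_B\in F$ and $h+\varepsilon x_N\in E$ have norm $O(\nu^2)$. Lift them to $v\in L^\perp$ and $u\in L$ as in Lemma 1(ii). Put

$$
x^+:=\tilde x+u,\qquad z^+:=\tilde z+v,
$$

and determine $y^+$ from $A'y^++z^+=c$.

Let $i\in B$. For $w$ close to $\bar w$ we have $u_i\ge-\varepsilon x_i$. Indeed, $u_i\ge0$ if $\bar x_i=0$. Otherwise $x_i$ stays away from zero, while $u_i=O(\nu^2)=o(\varepsilon)$. It follows that $x_i^+\ge(\frac12-\varepsilon)x_i>0$, that $z_i^+=f_i+\varepsilon z_i>0$, and that

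$$
z_i(x_i^+-x_i)+x_iz_i^+\ \ge\ z_i(\tilde x_i-x_i)-\varepsilon x_iz_i+x_if_i+\varepsilon x_iz_i\ \ge\ 0.
$$

The indices in $N$ are handled by symmetry. Thus $w^+\in\mathcal W^\circ$ satisfies (10). Finally, (6) gives

$$
g(w^+)=\bar x_B'f+\bar z_N'h+\varepsilon g(w)\le(\gamma+o(1))\,\nu^2.\qquad\square
$$

**Proposition 2** *For every $\bar w\in\Lambda$ we have $\Gamma\le\sqrt{2n}\,\tau$. If $\Lambda=\{\bar w\}$, then also $\Gamma\le\kappa_*^2/4$.*

*Proof* Let $w\in\mathcal W^\circ$ be near $\bar w$, and write $\nu:=\nu(w)$. Consider the problem

$$
\min\Big\{\frac12\sum_{i\in B}\frac{z_i}{x_i}[x_i-\xi_i]_+^2:\ \xi\in\bar x_B+F^\perp,\ \xi\ge x_B/2\Big\}.
$$

Its feasible points, extended by zero, belong to $S(P)$, and $(\bar x_B+\hat x_B)/2$ is one of them. Hence it has a solution $\tilde x_B$, with $\tilde x:=(\tilde x_B,0)\in S(P)$. Write the optimal value as $a^2/2$ with $a\ge0$.

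The Karush-Kuhn-Tucker conditions provide $r\ge0$, with $r_i(\tilde x_i-x_i/2)=0$ for all $i\in B$, such that

$$
f_i:=\frac{z_i}{x_i}[x_i-\tilde x_i]_++r_i,\qquad i\in B,
$$

defines an element of $F$. So the first line of (12) holds. With $\varrho:=x_B'r$, the Cauchy-Schwarz inequality yields

$$
\max_{i\in B}x_if_i\le\sqrt\nu\,a+\varrho,\qquad x_B'f\le\sqrt{|B|\nu}\;a+\varrho .
$$

By Lemma 1(i), replacing $x$ with $\bar x$ changes the left-hand sides by factors $1+o(1)$. Since $x-\tilde x\in L$, it follows from (5), (7) and Lemma 1 that

$$
a^2+\frac\varrho2=f'(x-\tilde x)_B=\beta(f,x_N)\le\tau\,\bar\nu(w)\max_{i\in B}\bar x_if_i\le\tau_w\,\nu\,(\sqrt\nu\,a+\varrho),
$$

where $0\le\tau_w=\tau+o(1)$. As soon as $\tau_w\nu\le1/4$, this gives $a^2+\varrho/4\le\tau_w\nu^{3/2}a$. Therefore $a\le\tau_w\nu^{3/2}$ and $\varrho=O(\nu^3)$, so that

$$
\bar x_B'f\le\big(\sqrt{|B|}\,\tau+o(1)\big)\nu^2.
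$$

By symmetry we obtain $\tilde z$ and $h$. Lemma 4 gives $\Gamma\le(\sqrt{|B|}+\sqrt{|N|})\,\tau\le\sqrt{2n}\,\tau$.

Now let $\Lambda=\{\bar w\}$. Then $\bar x_B,\bar z_N>0$, $F=\mathbb R^B$, $E=\mathbb R^N$ and $U_0=V_0=\{0\}$. Put $u:=x-\bar x$ and $v:=z-\bar z$. We use the orthogonality $u'v=0$ as in the familiar estimate of [18]. Together with (7) and (8), it gives

$$
\sum_i[u_iv_i]_+=\frac12\sum_i|u_iv_i|\le\frac14\inf_\Delta\big(\|\Delta u\|^2+\|\Delta^{-1}v\|^2\big)\le\frac{\kappa_*^2}{4}\,\bar\nu(w)^2.\tag{13}
$$

It remains to apply Lemma 4 with $\tilde w:=\bar w$, $f_i:=[u_iv_i]_+/x_i$ and $h_j:=[u_jv_j]_+/z_j$. □

The next theorem requires neither uniqueness nor strict complementarity.

**Theorem 2** *For every $\bar w\in\Lambda$,*

$$
\frac{\kappa_*^2}{12\sqrt n}\ \le\ \Gamma\ \le\ \frac{\sqrt{2n}}4\,\kappa_*^2 .
$$

*Proof* The second inequality follows from Proposition 2 and Lemma 3(i).

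For the first, consider the convex body

$$
\widehat{\mathcal P}:=\{h\in\mathbb R^B:\ |h|\le p\text{ for some }p\in\mathcal P\}.
$$

It is invariant under changes of sign of the coordinates. By uniqueness, so is its ellipsoid of least volume. This ellipsoid therefore has the form $\{h:\|W_Bh\|\le1\}$ for a positive diagonal matrix $W_B$, and the first condition in (9) holds.

Let $h=f-r$, with $f\in F$, $r\in\mathbb R_+^{B_0}$ and $\|W_Bh\|\le n^{-1/2}$. By Theorem 1(ii), $|h|\le p$ for some $p\in\mathcal P$. The vector $p^*:=(p+f)/2\in F$ is nonnegative, and $p_i^*\le p_i$ for $i\in B\setminus B_0$. Hence $p^*\in\mathcal P$ by Lemma 1. For $u\in U$ we have $r'u_B\ge0$, so

$$
h'u_B\le f'u_B=\beta(2p^*-p,u_N)\le3\tau .
$$

By homogeneity, (9) holds for every $\lambda>3\sqrt n\,\tau$. The matrix $W_N$ is obtained by symmetry. Lemma 3(ii) and Proposition 1 now give $\kappa_*^2\le12\sqrt n\,\tau\le12\sqrt n\,\Gamma$. □

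### 3.2 Centered Solutions and Grothendieck's Inequality

Given $0<\rho\le1$, we call $\bar w\in\Lambda$ *$\rho$-centered* if it is a limit of points $w\in\mathcal W^\circ$ with $\min_ix_iz_i\ge\rho\,\nu(w)$. The analytic center is $1$-centered. Every solution approached within a fixed wide neighborhood of the central path is $\rho$-centered for some $\rho$.

At such solutions we shall replace $\sqrt n$ in the lower bound by a factor depending only on $\rho$ and $\dim\Lambda$. The tool is a Grothendieck inequality for subspaces of finite codimension. Extensions of Grothendieck's theorem to subspaces with a small annihilator are due to Kislyakov [15] and Pisier [20]. We need an explicit dependence on the codimension, which we obtain by adapting the classical proof by Gaussian truncation (see [21]).

**Proposition 3** *Let $\phi$ be a bilinear form on $F\times E$ with $|\phi(p,q)|\le\|p\|_\infty\|q\|_\infty$. Put $\ell_k:=\ln(4+4d_k)$ for $k=1,2$, and*

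$$
K:=\begin{cases}1.8&\text{if }d_1=d_2=0,\\ 12\sqrt{\ell_1\ell_2}&\text{otherwise.}\end{cases}
$$

*Then there are positive probability vectors $\pi\in\mathbb R^B$ and $\sigma\in\mathbb R^N$ such that*

$$
|\phi(p,q)|\le K\Big(\sum_{i\in B}\pi_ip_i^2\Big)^{1/2}\Big(\sum_{j\in N}\sigma_jq_j^2\Big)^{1/2},\qquad p\in F,\ q\in E.\tag{14}
$$

*Proof* Let $\Omega$ be the supremum of $\mathbb E\,\phi(p,q)$ over all random pairs $(p,q)\in F\times E$ whose coordinates have $L_2$-norm at most one. The objective and the constraints depend only on the matrix of second moments. Hence $\Omega$ is finite and is attained at a centered Gaussian pair $(p,q)$.

*Step 1. We show that $\Omega<K$.* If $d_1=d_2=0$, this is Theorem 1(i).

In general, apply Theorem 1(iii) to $(F^\perp,\|\cdot\|_1)$ and extend the coordinate functionals by the Hahn-Banach theorem. This gives a basis $k^1,\dots,k^{d_1}$ of $F^\perp$ and biorthogonal vectors $a^1,\dots,a^{d_1}\in\mathbb R^B$ with $\|k^l\|_1=\|a^l\|_\infty=1$. The operator

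$$
\Pi h:=\sum_{l=1}^{d_1}(h'k^l)\,a^l
$$

satisfies $h-\Pi h\in F$ for all $h\in\mathbb R^B$.

Put $\lambda:=2\sqrt{\ell_1}$ and $\theta_i:=\operatorname{sign}(p_i)\,[\,|p_i|-\lambda\,]_+$. If $\varphi$ is the standard normal density, then

$$
\mathbb E\,\theta_i^2\le2\int_0^\infty s^2\varphi(s+\lambda)\,ds\le\exp(-\lambda^2/2)=\delta^2,\qquad\delta:=\frac1{4+4d_1}.
$$

By Minkowski's inequality, each $\theta'k^l$ has $L_2$-norm at most $\delta$. So $\|\Pi\theta\|_\infty$ has $L_2$-norm at most $d_1\delta$. Decompose $p=p^{(0)}+p^{(1)}$, where

$$
p^{(1)}:=\theta-\Pi\theta,\qquad p^{(0)}:=(p-\theta)+\Pi\theta .
$$

Both parts take values in $F$, and

$$
\|p_i^{(1)}\|_{L_2}\le(1+d_1)\delta=\tfrac14,\qquad\big\|\,\|p^{(0)}\|_\infty\big\|_{L_2}\le\lambda+\tfrac14\le\tfrac94\sqrt{\ell_1}.
$$

Decompose $q$ in the same way, and take expectations in the identity

$$
\phi(p,q)=\phi(p^{(0)},q^{(0)})+\phi(p^{(1)},q)+\phi(p,q^{(1)})-\phi(p^{(1)},q^{(1)}).
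$$

We bound the first term by the hypothesis on $\phi$ and the other three by the definition of $\Omega$. This gives

$$
\Omega\le\tfrac{81}{16}\sqrt{\ell_1\ell_2}+\big(\tfrac14+\tfrac14+\tfrac1{16}\big)\Omega .
$$

Hence $\Omega\le\frac{81}7\sqrt{\ell_1\ell_2}<12\sqrt{\ell_1\ell_2}$.

*Step 2. We dualize.* The number $\Omega$ is the maximum of a linear function over the convex cone of second moment matrices of random vectors in $F\times E$, subject to $n$ linear inequalities. These inequalities are strict at the zero matrix. Lagrangian duality therefore provides $\alpha\in\mathbb R^n_+$ with $e'\alpha=\Omega$ and

$$
\phi(p,q)\le\sum_{i\in B}\alpha_ip_i^2+\sum_{j\in N}\alpha_jq_j^2\quad\text{for all }(p,q)\in F\times E.
$$

Increase $\alpha$ so that $\alpha>0$ and $e'\alpha=K$. Replace $(p,q)$ with $(\pm sp,q/s)$ and minimize over $s>0$. We obtain

$$
|\phi(p,q)|\le2\Big(\sum_B\alpha_ip_i^2\Big)^{1/2}\Big(\sum_N\alpha_jq_j^2\Big)^{1/2}.
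$$

Since $2\sqrt{(e'\alpha_B)(e'\alpha_N)}\le K$, normalizing $\alpha_B$ and $\alpha_N$ gives (14). □

**Theorem 3**

(i) *If $\Lambda=\{\bar w\}$, then*

$$
\frac{\kappa_*^2}{29}\le\Gamma\le\frac{\kappa_*^2}4 .
$$

(ii) *If $\bar w$ is $\rho$-centered and $d:=\dim\Lambda$, then*

$$
\Gamma\ \ge\ \frac{\rho^2\,\kappa_*^2}{192\sqrt{\ln(4+4d_1)\ln(4+4d_2)}}\ \ge\ \frac{\rho^2\,\kappa_*^2}{192\,\ln(4+4d)}.
$$

*In particular, this holds with $\rho=1$ at the analytic center.*

*Proof* Let $\bar w$ be $\rho$-centered, and take a sequence $w^r\to\bar w$ as in the definition. By (6), the pairs $(z_B^r,x_N^r)/\nu(w^r)$ have a cluster point $(p^0,q^0)\in F\times E$. It satisfies

$$
\rho\le\bar x_ip_i^0\le1\quad(i\in B),\qquad\rho\le\bar z_jq_j^0\le1\quad(j\in N).
$$

In particular $\bar x_B,\bar z_N>0$, as is known from [10]. So $B_0=\emptyset$, and after a rescaling we may assume that $\bar x_B=e$ and $\bar z_N=e$. Then $\mathcal P=F\cap[0,1]^B$ and $\mathcal Q=E\cap[0,1]^N$.

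If $p\in F$ and $\|p\|_\infty\le1$, then $p^\pm:=(p^0\pm\rho p)/2$ belong to $\mathcal P$, and $p=(p^+-p^-)/\rho$. The same holds in $E$. Hence

$$
|\beta(p,q)|\le4\rho^{-2}\tau\,\|p\|_\infty\|q\|_\infty\quad\text{on }F\times E.
$$

Fix $\tau_1>\tau$ and apply Proposition 3 to $\phi:=\rho^2\beta/(4\tau_1)$. Put

$$
W_B:=\operatorname{diag}(\sqrt{\pi_i}),\qquad W_N:=\operatorname{diag}(\sqrt{\sigma_j}),\qquad\lambda:=4K\rho^{-2}\tau_1.
$$

Then $\|W_Bp\|\le1$ on $\mathcal P$ and $\|W_Nq\|\le1$ on $\mathcal Q$. For $h\in F$ and $u\in U$, (14) gives $h'u_B=\beta(h,u_N)\le\lambda\|W_Bh\|$. The symmetric inequality holds as well. By Lemma 3(ii), letting $\tau_1\downarrow\tau$,

$$
\kappa_*^2\le16K\rho^{-2}\tau\le16K\rho^{-2}\,\Gamma .\tag{15}
$$

This proves (ii). In case (i) we have $\rho=1$ and $16K=28.8$, and the upper bound on $\Gamma$ comes from Proposition 2. □

*Remark 1* The lower bound at the analytic center does not depend on badly centered points $w$. Fix $0<\theta<1$ and restrict (4) to points with $\min_ix_iz_i\ge\theta\,\nu(w)$. For $\theta<\theta_1<1$, use

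$$
p^\pm:=\tfrac12\big((1+\theta_1)e\pm(1-\theta_1)p\big)
$$

in the preceding proof, and similarly in $E$. These vectors have entries in $[\theta_1,1]$, so the corresponding points $w_\varepsilon$ in Proposition 1 obey the restriction for small $\varepsilon$. The lower bound therefore survives, multiplied by $(1-\theta)^2$.

*Remark 2* If $\Lambda=\{\bar w\}$, then $A_B$ is invertible and $\tau$ is the cut norm of the scaled optimal tableau $T:=\bar X_B^{-1}A_B^{-1}A_N\bar Z_N^{-1}$, that is,

$$
\tau=\max_{I\subset B,\ J\subset N}\Big|\sum_{i\in I,\ j\in J}T_{ij}\Big|.
$$

We have shown that $\tau\le\Gamma\le\kappa_*^2/4\le7.2\,\tau$ in this case. For rational data, the algorithm of Alon and Naor [1] thus approximates both $\Gamma$ and $\kappa_*$ within absolute factors in polynomial time.

## 4 Sharpness of the Estimates

We first observe that every coupling form comes from an LP problem. Take nonempty disjoint index sets $B,N$, subspaces $F\subset\mathbb R^B$ and $E\subset\mathbb R^N$ containing positive vectors, and a bilinear form $\beta$ on $F\times E$. Define

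$$
L:=\{u:\ u_N\in E,\ \ p'u_B=\beta(p,u_N)\text{ for all }p\in F\}.\tag{16}
$$

Orthogonality and a dimension count give

$$
L^\perp=\{v:\ v_B\in F,\ \ q'v_N=-\beta(v_B,q)\text{ for all }q\in E\}.
$$

Choose $A$ of full row rank with kernel $L$, and put

$$
\bar x:=(e,0),\qquad\bar y:=0,\qquad c:=\bar z:=(0,e),\qquad b:=A\bar x .
$$

Lifting positive vectors of $E$ and $F$ shows that $\mathcal W^\circ\ne\emptyset$. The point $\bar w$ is a strictly complementary solution, and the objects of Section 2.1 are the prescribed ones. Moreover,

$$
\mathcal P=F\cap[0,1]^B,\qquad\mathcal Q=E\cap[0,1]^N,\qquad\bar\nu(w)=\max\{\|z_B\|_\infty,\|x_N\|_\infty\}.
$$

If $e\in F$ and $e\in E$, the gradient of $\sum_B\ln x_i+\sum_N\ln z_j$ at $\bar w$ is orthogonal to $\Lambda-\bar w$. In that case $\bar w$ is the analytic center.

**Theorem 4**

(i) *For every integer $d\ge0$ there is a problem (1) with $\dim\Lambda\le d$ whose analytic center satisfies*

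$$
\kappa_*^2\ge\tfrac16\ln(4+4d)\,\Gamma>0 .
$$

(ii) *For every odd $n\ge3$ there is a problem (1) such that $\Lambda$ is a segment and, at its midpoint,*

$$
\kappa_*^2\ge\sqrt n\,\Gamma>0 .
$$

(iii) *For every $n=2\ell^2-\ell+2$, with $\ell\ge2$ an integer, there is a problem (1) such that $\Lambda$ is a segment and, at its analytic center,*

$$
\Gamma\ge\tfrac1{12}\sqrt n\,\kappa_*^2>0 .
$$

*Proof* (i) We use Hanner polytopes [11] having both few vertices and few facets. Constructions of this kind go back to Figiel, Lindenstrauss and Milman [9]. Define $\mathcal S_k,\mathcal T_k\subset\mathbb R^{2^k}$ by $\mathcal S_0=\mathcal T_0:=\{-1,1\}$ and

$$
\mathcal S_{k+1}:=\mathcal T_k\times\mathcal T_k,\qquad\mathcal T_{k+1}:=(\mathcal S_k\times\{0\})\cup(\{0\}\times\mathcal S_k).
$$

Induction on $k$ gives the following properties.

- Both sets are symmetric about the origin, and their convex hulls are polar to each other.
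- The averages of $\xi\xi'$ over $\mathcal S_k$ and over $\mathcal T_k$ are $\sigma_kI$ and $\theta_kI$, where $\sigma_{k+1}=\theta_k$ and $\theta_{k+1}=\sigma_k/2$. Hence $\sigma_k\theta_k=2^{-k}$.
- $|\mathcal S_{k+2}|=4|\mathcal S_k|^2$ and $|\mathcal T_{k+2}|=2|\mathcal T_k|^2$.

Let $s=2^j$, $\mathcal S:=\mathcal S_{2j}$ and $\mathcal T:=\mathcal T_{2j}$. These are subsets of $\mathbb R^{s^2}$, with $|\mathcal S|=8^s/4$ and $|\mathcal T|=4^s/2$. Index $B$ by $\mathcal T$ and $N$ by $\mathcal S$. Let $F$ and $E$ be the ranges of the injective linear maps on $\mathbb R\times\mathbb R^{s^2}$ given by

$$
p(\alpha,\xi):=(\alpha+\zeta'\xi)_{\zeta\in\mathcal T},\qquad q(\alpha,\zeta):=(\alpha+\xi'\zeta)_{\xi\in\mathcal S}.
$$

Set $\beta(p(\alpha_1,\xi),q(\alpha_2,\zeta)):=\xi'\zeta$, and construct the problem by (16). Since $e\in F$ and $e\in E$, the point $\bar w$ is the analytic center. Also $n\le8^s/2$ and $\dim\Lambda=n-2(s^2+1)\le n-4$.

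To bound $\kappa_*$, apply Lemma 3(i) to the points $p(\frac12,\frac12\xi)\in\mathcal P$, $\xi\in\mathcal S$, and $q(\frac12,\frac12\zeta)\in\mathcal Q$, $\zeta\in\mathcal T$. By the second property above, the matrix $4M=(\xi'\zeta)_{\xi,\zeta}$ has $s^2$ nonzero singular values, all equal to $\sqrt{|\mathcal S||\mathcal T|}/s$. Consequently,

$$
\kappa_*^2\ge s .
$$

Next we show that $\Gamma\le1$. Let $w\in\mathcal W^\circ$ be near $\bar w$, and write $\bar\nu:=\bar\nu(w)$ and $x_N=q(\alpha,\zeta^0)$. The entries of $x_N$ lie in $[0,\bar\nu]$ and $\mathcal S$ is symmetric, so $|\xi'\zeta^0|\le\bar\nu/2$ for all $\xi\in\mathcal S$. By polarity, there is a probability vector $\pi\in\mathbb R^B$ such that

$$
\sum_{\zeta\in\mathcal T}\pi_\zeta\,\zeta=-\frac{2\zeta^0}{\bar\nu}.
$$

Put

$$
u_B:=\frac{\bar\nu}2\Big(\frac e{|B|}-\pi\Big),\qquad u_N:=x_N .
$$

Then $p(\alpha_1,\xi)'u_B=\xi'\zeta^0$ for all $(\alpha_1,\xi)$, so $u\in L$. Since $u\to0$, the point $\tilde x:=x-u$ lies in $S(P)$ and satisfies $\tilde x_B\ge x_B/2$ for $w$ close to $\bar w$. Moreover,

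$$
z_i(x_i-\tilde x_i)=z_iu_i\le\frac{\bar\nu^2}{2|B|},\qquad i\in B.
$$

The first line of (12) therefore holds with

$$
f:=\frac{\bar\nu^2}{2|B|\min_{i\in B}x_i}\,e\in F,\qquad\text{and}\qquad e'f=\big(\tfrac12+o(1)\big)\bar\nu^2 .
$$

The same construction, with the sign of $\beta$ reversed, provides $\tilde z$ and $h$. Lemma 4 gives $\Gamma\le1$, and Theorem 2 gives $\Gamma>0$.

Finally, let $s$ be the largest power of two with $8^s\le2d+8$. Then $\dim\Lambda\le d$ and $64^s>2d+8$. Since $\ln(4+4d)\le\frac43\ln(2d+8)$ and $\frac43\ln64<6$, we conclude that $s>\frac16\ln(4+4d)$.

(ii) Let $n=2k+1$, and consider the problem in the variables $x_0,\dots,x_{2k}$ given by

$$
\min\Big\{\sum_{i=1}^kx_{k+i}:\ \ x_0+x_i+x_{k+i}=2\ \ (i=1,\dots,k),\ \ x\ge0\Big\}.
$$

Here $B=\{0,\dots,k\}$, the dual solution is unique, and $S(P)$ is a segment with midpoint $\bar x=(e,0)$. Dual feasible points satisfy $z_0=\sum_{i=1}^kz_i$ and $z_{k+i}=1+z_i$. Thus $\bar z=(0,e)$ and

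$$
F=\Big\{p:\ p_0=\sum_{i=1}^kp_i\Big\},\qquad E=\mathbb R^N,\qquad\beta(p,q)=-\sum_{i=1}^kp_iq_{k+i}.
$$

Apply Lemma 3(i) to the $k$ points $e_0+e_i\in\mathcal P$ and the $2^k$ vertices of $\mathcal Q=[0,1]^N$. We have $MM'=2^{k-2}(I+ee')$, so $\|M\|_{\rm tr}\ge k\,2^{k/2-1}$. Hence

$$
\kappa_*^2\ge2\sqrt k\ge\sqrt n .
$$

For $w$ near $\bar w$, conditions (12) hold with

$$
\tilde x_B:=(x_0,2-x_0,\dots,2-x_0),\qquad f:=0,\qquad\tilde z:=\bar z,\qquad h_{k+i}:=x_{k+i}z_i .
$$

Indeed, $\tilde x_B\ge x_B$ and $z_{k+i}\ge1$. Since $e'h\le\bar\nu(w)z_0\le\bar\nu(w)^2$, Lemma 4 gives $\Gamma\le1$. As $\tau=1$, Proposition 1 shows that $\Gamma=1$.

(iii) Let $N$ be a singleton, and let $B=\{0\}\cup B_+\cup B_-$ be a disjoint union with $|B_+|=\ell^2-\ell$ and $|B_-|=\ell^2$. Define $a\in\mathbb R^B$ by $a_0:=\ell$ and $a_i:=\pm1$ for $i\in B_\pm$. Use (16) with

$$
F:=\{p:a'p=0\},\qquad E:=\mathbb R,\qquad\beta(p,q):=p_0q .
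$$

Since $a'e=0$, the point $\bar w$ is the analytic center of the segment $\Lambda$. We have

$$
L=\{(qe_0+sa,\,q):q,s\in\mathbb R\},\qquad L^\perp=\{(p,-p_0):p\in F\}.
$$

In (8), give $\Delta$ the entry $1$ on $\{0\}\cup N$ and the entry $\delta$ elsewhere. The two suprema are then at most $2$ and $2+n\delta^{-2}$. Letting $\delta\to\infty$ gives $\kappa_*^2\le4$. As $\tau=1$, Lemma 3(i) shows that $\kappa_*^2=4$.

For $0<\varepsilon<1$, consider the strictly feasible point with

$$
x=\bar x+\varepsilon(e_0,1),\qquad z=\bar z+\varepsilon(e,-1).
$$

It satisfies $\bar\nu(w)=\varepsilon$. Let $w^+\in\mathcal W$ satisfy (10), and write $x^+=\bar x+(qe_0+sa,q)$ and $f:=z_B^+\in F$. Then $q\ge0$, $f\ge0$ and $g^+:=g(w^+)=e'f+q$.

For $i\in B_-$, inequality (10) says that $\varepsilon s\le f_i$. Summing over $B_-$ gives $\varepsilon s\ell^2\le g^+$. From $a'f=0$ we obtain $\ell f_0\le\sum_{B_-}f_i\le g^+$. Inequality (10) for $i=0$ now yields

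$$
\varepsilon^2\le\varepsilon q+\varepsilon s\ell+(1+\varepsilon)f_0\le\Big(\varepsilon+\frac{2+\varepsilon}\ell\Big)g^+ .
$$

Letting $\varepsilon\downarrow0$ gives $\Gamma\ge\ell/2$. Since $n\le2\ell^2$, we conclude that $\Gamma/\kappa_*^2\ge\ell/8\ge\sqrt n/12$. □

*Remark 3* The constant $\Gamma$ describes one step from the worst points near $\bar w$, and an individual trajectory may converge faster. Higher-order correctors, which can correspond to targets with negative entries, are outside (4). Our lower bounds on $\Gamma$ apply in particular to every rule with $t=\mu e$. The upper bounds on $\Gamma$, including those in Theorem 4, use general nonnegative targets.

## 5 Application to the Path-Following Scheme with a Scalar Parameter

We return to full steps with $t=\mu e$ and consider the rule

$$
\mu=\gamma\,\nu(w)^2,\qquad\gamma>0.\tag{17}
$$

Corollary 3 of [2] concerns $\gamma=n^{-1/2}$. It takes as given that the iterates exist, which includes their nonnegativity, and that they converge. The rescaled modulus provides a sufficient condition and a necessary condition for this to happen from all nearby strictly feasible points.

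**Corollary 1** *Assume that $\Lambda=\{\bar w\}$.*

(i) *If $\gamma>\kappa_*^2/4$, then from every point of $\mathcal W^\circ$ sufficiently close to $\bar w$, rule (17) generates a sequence in $\mathcal W^\circ$ which converges Q-quadratically to $\bar w$.*

(ii) *If $\gamma<\kappa_*^2/(29n)$, then every neighborhood of $\bar w$ contains a point of $\mathcal W^\circ$ at which the step given by (17) violates nonnegativity.*

*Proof* (i) Put $u:=x-\bar x$, $v:=z-\bar z$ and $\nu:=\nu(w)$. Under uniqueness, the maps $u\mapsto u_N$ on $L$ and $v\mapsto v_B$ on $L^\perp$ are injective. Hence $\|u\|+\|v\|=O(\nu)$ by (6). Since $\bar x_B,\bar z_N>0$, the same injectivity shows that the matrix of system (3) is nonsingular at $\bar w$.

The first block of (3) can be written as

$$
z_i(x_i^+-\bar x_i)+x_i(z_i^+-\bar z_i)=\mu+u_iv_i .
$$

It follows that

$$
\|w^+-\bar w\|=O(\nu^2)=O(\|w-\bar w\|^2).\tag{18}
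$$

Since $u'v=0$, we have $|u_iv_i|\le\frac12\sum_j|u_jv_j|$. By (7), (13) and (18),

$$
x_i^+z_i^+=\mu+(x_i^+-x_i)(z_i^+-z_i)=\mu+u_iv_i+O(\nu^3)\ge\Big(\gamma-\frac{\kappa_*^2}4-o(1)\Big)\nu^2>0 .
$$

For each $i$, one of $x_i^+,z_i^+$ is close to a positive number, so both are positive. Thus $w^+\in\mathcal W^\circ$, and (18) allows the argument to be iterated.

(ii) If the step were admissible at all points of $\mathcal W^\circ$ near $\bar w$, then $g(w^+)=n\gamma\,\nu(w)^2$ would give $\Gamma\le n\gamma$. This contradicts Theorem 3(i). □

For the rule of [2], part (i) applies when $\kappa_*<2n^{-1/4}$, and part (ii) applies when $\kappa_*>\sqrt{29}\,n^{1/4}$. The last example shows that the factor $1/4$ cannot be lowered in Theorem 3(i) or in Corollary 1(i).

*Example 1* Take $A=(2\ \ 1)$, $c=(2,2)'$ and $b>0$. The case $b=4$ is [2, Example 6], where $\kappa^2=13/8$. The unique solution is

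$$
\bar x=(b/2,0)',\qquad\bar y=1,\qquad\bar z=(0,1)'.
$$

The sets $U$ and $V$ are the segments joining the origin to $u=(-\frac12,1)'$ and to $v=(\frac2b,\frac1b)'$, respectively. Formula (8) gives

$$
\kappa_*^2=2|u_1v_1|+2|u_2v_2|=\frac4b .
$$

Since $\tau=1/b$, Propositions 1 and 2 yield

$$
\Gamma=\frac1b=\frac{\kappa_*^2}4 .
$$

On the other hand, $\kappa^2\ge\|u\|^2=5/4$ for all $b$. Letting $b\to\infty$ shows that $\kappa_*$ cannot be replaced with $\kappa$ in our lower bounds.

From the point $x=\bar x+\varepsilon u$, $z=\bar z+\varepsilon v$, rule (17) produces

$$
x_1^+z_1^+=\Big(\gamma-\frac1b\Big)\varepsilon^2+o(\varepsilon^2).
$$

So the step is not admissible for small $\varepsilon$ whenever $\gamma<\kappa_*^2/4$. In particular, the rule of [2], for which $\gamma=1/\sqrt2$, works from all strictly feasible points near $\bar w$ if $b>\sqrt2$. It breaks down at points arbitrarily close to $\bar w$ if $b<\sqrt2$.
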